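# A critical number of flavors in a non-Hermitian matrix model of three-dimensional QCD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann derived the microscopic correlations of a complex Dirac matrix with $2N_f$ massive flavors from the quenched ones, for every $N_f$. We determine how far his formulas survive when independent real entries of strength $\sigma$ are added to the diagonal. Their common density is assumed to be even, continuous and positive at zero, with all moments finite. There are explicit thresholds $\sigma_0=\infty>\sigma_1>\sigma_2>\dots$. For $\sigma<\sigma_{N_f}$, apart from countably many values, all correlation functions keep Akemann's form with a renormalized parameter, at weak and at strong non-Hermiticity. For $\sigma>\sigma_{N_f}$ the microscopic window is empty, and on the larger scale $N^{-1/(2N_f+1)}$ the eigenvalues converge to a Poisson process on the real axis. In particular, for every $n_0\ge0$ there is a Gaussian ensemble that obeys the formulas for $N_f\le n_0$ and violates them for all $N_f>n_0$.

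## 1 Introduction

Random matrix predictions for Dirac spectra are useful to the extent that they do not depend on the model. With dynamical quarks this is a stronger demand than in the quenched theory, because the fermion determinant changes which matrices are typical. In three-dimensional QCD (QCD$_3$) it is even expected to restore flavor symmetry once there are enough flavors [1].

Akemann [2] modeled the QCD$_3$ Dirac operator at nonzero chemical potential by an elliptic Gaussian matrix $J$, weighted by $\prod_{f=1}^{N_f}|\det(J-im_f)|^2$. Adapting [3], he obtained a master formula that writes each massive correlation function as a ratio of two quenched ones. The kernels of Fyodorov, Khoruzhenko and Sommers [4] and of Ginibre [5] then give the microscopic limits for all $N_f$. He also observed that quenched universality would pass automatically to every number of flavors. This is correct when the eigenvalues form a Coulomb gas with a one-body weight. We ask how much of it remains for other matrices with the same quenched correlations.

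Non-Gaussian eigenvalue weights were studied in [6], and the partition functions were matched with unitary group integrals in [7]. Quenched universality is now known for trace-constrained ensembles [8], for weakly non-Hermitian Wigner matrices with smooth entries [9], and for i.i.d. and deformed Ginibre matrices [10, 11]. These last theorems contain no quark determinants, and they do not transfer to the reweighted measure.

We add to the matrix of [2] an independent real diagonal matrix with i.i.d. entries $d_j$, as in the Rosenzweig–Porter model [12]. The entries have an even density, continuous and positive at zero, and all moments. The quenched correlations are then universal however strong the diagonal is. With quarks there is a sharp transition.

* Below an explicit threshold for the strength of the diagonal, the formulas of [2] hold in both microscopic limits, except possibly at countably many strengths (Theorem 1).
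* Above it, the smallest eigenvalues are far from the microscopic window and have Poisson statistics (Theorem 2).
* Apart from countably many strengths, the formulas hold for all $N_f$ if and only if $|d_j|\le1$ almost surely (Corollary 3).

So universality cannot be inherited from the quenched theory, or from any finite number of flavors, even among Gaussian ensembles.

The closest earlier work is that of Wettig, Schäfer and Weidenmüller [13]. For a chiral model with a *prescribed* diagonal they found a criterion for a condensate, which in our normalization says that the average of $d^{-2}$ exceeds one. It does not involve $N_f$. In our model the quarks reweight the diagonal and remove its small entries, and this produces the critical flavor number. Two Hermitian results are related to our second phase. A zero of the density survives a weak Gaussian perturbation [14], and at a thin spectral edge the eigenvalues follow the diagonal entries [15]. Our tools in section 3, deflation and Laplace's method, are those of [9, 10, 11]. We know of no previous proof of either phase in the presence of quarks.

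Section 2 gives the model, a recursion that replaces the master formula, and the thresholds. Sections 3 and 4 treat the two phases, and section 5 concludes.

## 2 General result: a flavor recursion at finite $N$

Let $G$ be the centered complex Gaussian matrix of [2], with
$$E|G_{jk}|^2=1/N,\qquad E\,G_{jk}G_{kj}=\tau/N,\qquad 0\le\tau<1,$$
and all other covariances zero. Let $\delta$ be a real random variable with all moments finite and an even density $p$, continuous and positive at $0$. The entries of $D=\mathrm{diag}(d_1,\dots,d_N)$ are independent copies of $d=\sigma\delta$, where $\sigma>0$, and $\langle\cdot\rangle$ denotes the average over them.

Put $J=G+D$ and $n=N_f$. We write $\mathbb P_n,\mathbb E_n$ for the law of $(G,D)$ reweighted by $\prod_{f=1}^n|\det(J-w_f)|^2$. The two limits of [2] are
$$\text{weak: }\ 2N(1-\tau)\to\alpha^2\in(0,\infty),\ \ \ell=N^{-1};\qquad \text{strong: }\ \tau\text{ fixed},\ \ \ell=N^{-1/2}.$$
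In both, $w_f=\ell\zeta_f$, and $n,\sigma,\zeta_f$ are fixed. In [2] the $\zeta_f=i\mu_f$ are imaginary, but any complex values will do.

For the moment let $D$ be a fixed Hermitian matrix of size $M\le N$ with eigenvalues $d_j$. Let $G$ have size $M$ and the same covariances as before. Set
$$Z_D(z_1,\dots,z_m)=E\prod_{a=1}^m|\det(J-z_a)|^2 .$$
We use the standard duality (see e.g. [16])
$$E\prod_{a=1}^m\det(J-z_a)\det(J^\dagger-z_a')=E\prod_{j=1}^M\det(d_j-\hat z-iQ),\qquad Q=\begin{pmatrix}\sqrt\tau A&B\\ B^\dagger&\sqrt\tau A'\end{pmatrix}.\tag{2.1}$$
Here $\hat z=\mathrm{diag}(z,z')$. The $m\times m$ matrices $A,A'$ are Hermitian and $B$ is complex, with weight $\exp[-\frac N2\mathrm{Tr}(A^2+A'^2+2BB^\dagger)]$.

To check (2.1), write both sides as Grassmann integrals. Averaging over $G$ or over $Q$ gives the same factor $\exp[-\frac1{2N}\sum_{a,b}t_{ab}(\bar\psi_a\cdot\psi_b)(\bar\psi_b\cdot\psi_a)]$. Here $t_{ab}=\tau$ if $a,b$ lie in the same half of $\{1,\dots,2m\}$, and $t_{ab}=1$ otherwise.

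Shifting the diagonal entries of $A,A'$ gives, for a polynomial $F$ and a complex diagonal matrix $\hat b$,
$$E\,F(Q)=e^{N\tau\mathrm{Tr}\,\hat b^2/2}\,E\big[e^{iN\mathrm{Tr}\,\hat bQ}F(Q-i\tau\hat b)\big].\tag{2.2}$$
We denote the eigenvalues of $Q$ by $t_a$. By the Bauer–Fike theorem and continuity, those of $\hat z+iQ$ can be listed as $it_a+O(\|\hat z\|)$.

Next let $R_k^D(z_1,\dots,z_k;w)$ be the $k$-point function for fixed $D$ with quarks at $w=(w_1,\dots,w_n)$, and put $R^D_0=1$. For a unit vector $v$ let $D_v$ be the compression of $D$ to $v^\perp$. Then
$$R_k^D(z_1,\dots,z_k;w)=\prod_f|z_1-w_f|^2\int dv\;\mathcal W_{z_1}(v)\,\frac{Z_{D_v}(w,z_1)}{Z_D(w)}\,R^{D_v}_{k-1}(z_2,\dots,z_k;w,z_1).\tag{2.3}$$
Here $dv$ is the uniform probability measure on the unit sphere and, for $z=x+iy$,
$$\mathcal W_z(v)=\frac{N^M}{\pi(M-1)!\sqrt{1-\tau^2}}\exp N\Big\{-\frac{y^2}{1-\tau}-v^\dagger(D-x)^2v+\frac{\tau}{1+\tau}\big(v^\dagger(D-x)v\big)^2\Big\}.$$

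This is one step of the Schur decomposition [17]. The equation $Jv=zv$ on $\mathbb C\times\mathbb{CP}^{M-1}$ has Jacobian $|\det(J_v-z)|^2$. The compression $J_v$ carries the remaining eigenvalues, is independent of $Jv$, and has the law of $G+D_v$ in dimension $M-1$. Finally, $\mathcal W_z(v)$ is the Gaussian density of $Jv$ at $zv$, times the volume $\pi^{M-1}/(M-1)!$ of $\mathbb{CP}^{M-1}$. As in the master formula of [2], an observed eigenvalue becomes an extra pair of flavors.

We now introduce the thresholds. Put $\sigma_0=\infty$ and $\phi_0(s)=-s+\langle\log(d^2+s)\rangle$. For $n\ge1$ put
$$\sigma_n^2=\sup_{s>0}\frac1{ns}\log\frac{\langle(\delta^2+s)^n\rangle}{\langle\delta^{2n}\rangle},\qquad \phi_n(s)=-s+\frac1n\log\langle(d^2+s)^n\rangle,\quad s\ge0 .\tag{2.4}$$

**Lemma 1.** The sequence $\sigma_n$ decreases strictly to $1/\|\delta\|_\infty$, and for $n\ge1$
$$\langle\delta^{2n-2}\rangle/\langle\delta^{2n}\rangle\le\sigma_n^2\le\langle\delta^{2n}\rangle^{-1/n}.\tag{2.5}$$
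If $\sigma<\sigma_n$, every maximizer of $\phi_n$ is positive. The maximizer is unique for all but countably many $\sigma$, and for all $\sigma$ if $n\le1$.

*Proof.* For $n\ge1$ the quantity under the supremum is the mean over $[0,s]$ of
$$r_n(u)=\langle(\delta^2+u)^{n-1}\rangle/\langle(\delta^2+u)^n\rangle .$$
This mean is continuous on $[0,\infty)$ and tends to $0$ at infinity, so it attains its supremum there. Cauchy–Schwarz gives $r_{n+1}<r_n$, hence $\sigma_{n+1}<\sigma_n$.

The lower bound in (2.5) is the value at $s=0$, and it is at least $\|\delta\|_\infty^{-2}$. The upper bound follows from Minkowski's inequality, and it tends to $\|\delta\|_\infty^{-2}$.

If $n\ge1$ and $\sigma<\sigma_n$, then $\phi_n(s)>\phi_n(0)$ for some $s$. For $n=0$ we have $\phi_0'(0+)=\infty$, because $p(0)>0$. The functions $\phi_0$ and $\phi_1$ are strictly concave. In general, substitute $s=\sigma^2s'$. Then $\max\phi_n-\log\sigma^2$ is a convex function of $\sigma^2$, and each maximizer gives a subgradient $-s'$. A convex function is differentiable off a countable set. ∎

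## 3 Microscopic limit I: below the critical number of flavors

We first recall the limits of [2]. Given $q,\kappa>0$, put
$$\gamma=1-2\kappa,\qquad c=\frac{\kappa}{(1-\tau)(1-\gamma\tau)}.$$
The kernel is
$$K(\xi,\eta)=\frac{e^{-[(\mathrm{Im}\,\xi)^2+(\mathrm{Im}\,\eta)^2]/\alpha^2}}{\pi\alpha}\int_{-q}^{q}\frac{du}{\sqrt{2\pi}}\,e^{-\alpha^2u^2/2+iu(\xi-\bar\eta)}\qquad\text{(weak)},$$
$$K(\xi,\eta)=\frac c\pi\,e^{c(\xi\bar\eta-|\xi|^2/2-|\eta|^2/2)}\qquad\text{(strong)}.$$
Write $K[\xi]$ for the matrix $K(\xi_a,\xi_b)$ and $\Delta$ for the Vandermonde determinant. The ratio $\det K[\xi]/|\Delta(\xi)|^2$ extends to a positive continuous function, which gives a meaning to coinciding arguments below. The massive correlation functions are
$$\rho_k(\xi;\zeta)=\frac{\det K[\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_n]}{\det K[\zeta_1,\dots,\zeta_n]}.\tag{3.1}$$
In the notation of [2], $q=\pi\nu(0)$. The unperturbed model has $q=\kappa=1$ and $c=1/(1-\tau^2)$.

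We start with deterministic $D$. Fix an even probability measure $\varrho$ on $\mathbb R$ and $q,\kappa>0$ such that
$$\int\frac{\varrho(dx)}{x^2+q^2}=1,\qquad\kappa=q^2\int\frac{\varrho(dx)}{(x^2+q^2)^2}.\tag{3.2}$$
Then $\int(x-iq)^{-1}\varrho(dx)=iq$ and $\int(x-iq)^{-2}\varrho(dx)=\gamma\in[-1,1)$.

Call a sequence of Hermitian matrices $D$, of size $M\le N$ with $N-M$ bounded, *admissible* if its empirical spectral measure tends weakly to $\varrho$. By interlacing, $D_v$ is then admissible for any choice of $v$. Hence limits proved for all admissible sequences hold for $D_v$ uniformly in $v$.

For admissible $D$ there are real numbers $(b,r)\to(0,q)$ with
$$N^{-1}\mathrm{Tr}(D-\omega)^{-1}=b+ir,\qquad\omega=\tau b+ir.\tag{3.3}$$
Indeed, the difference of the two sides converges in $C^1$ near $(0,q)$. Its limit vanishes at that point, with partial derivatives $\gamma\tau-1\ne0$ and $i(\gamma-1)\ne0$. For $z=x+iy$ define
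$$\mathcal E_D(z)=\frac{\pi\sqrt{2\pi}}{\sqrt{Nc}}\,|\det(D-\omega)|^2\exp N\Big\{\tau b^2-r^2-2bx+\frac{y^2}{1-\tau}-\frac{\gamma x^2}{1-\gamma\tau}\Big\}.$$
Below, $\sim$ means that the ratio tends to one, locally uniformly in the rescaled arguments.

### 3.1 The partition functions

**Lemma 2.** Let $D$ be admissible, and let $(b,r)\to(0,q)$ satisfy (3.3) up to an error $O(1/N)$. In both limits, with $z_a=\ell\xi_a$,
$$Z_D(z_1,\dots,z_m)\sim\Big(\frac q\kappa\Big)^{m^2}\prod_{a=1}^m\mathcal E_D(z_a)\ \frac{\det\big(\ell^{-2}K[\xi]\big)}{|\Delta(z)|^2}.\tag{3.4}$$

*Proof.* Flat measures below come from the Hilbert–Schmidt norm, and $dU$ is normalized Haar measure. Put $\Pi_m=\prod_{j<m}j!$. We use three classical formulas [18]. The volume of $U(m)$ is $V_m=(2\pi)^{m(m+1)/2}/\Pi_m$, and
$$\int dU\,e^{\mathrm{Tr}\,aUa'U^\dagger}=\Pi_m\frac{\det[e^{a_ja'_k}]}{\Delta(a)\Delta(a')},\qquad\int_{[-q,q]^m}\Delta(u)^2du=(2q)^{m^2}\frac{m!\,\Pi_m^4}{\Pi_{2m}},\tag{3.5}$$
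for diagonal matrices $a,a'$.

Let $\hat z=\mathrm{diag}(z,\bar z)$ and $\Phi(\lambda)=e^{N\lambda^2/2+Nb\lambda}\det(D-\tau b-\lambda)$. Applying (2.2) with $\hat b=b$ to (2.1) gives
$$Z_D=e^{Nm\tau b^2-Nb\mathrm{Tr}\hat z}\Big(\frac{N^2}{2\pi^2}\Big)^{m^2}\int dA\,dA'\,dB\;e^{-NS}\det\Phi(\hat z+iQ),\tag{3.6}$$
$$S=\tfrac{1-\tau}2\mathrm{Tr}(A^2+A'^2)+i\,\mathrm{Tr}\,\hat zQ+\tfrac12\mathrm{Tr}\,\hat z^2 .$$
We have $\Phi(ir)\Phi(-ir)=|\Phi(ir)|^2=e^{-Nr^2}|\det(D-\omega)|^2$. By (3.3), for small $\eta$,
$$\log\frac{\Phi(\pm ir+\eta)}{\Phi(\pm ir)}=N(\kappa+o(1))\eta^2+O(|\eta|+N|\eta|^3).\tag{3.7}$$

For real $t$, the function $N^{-1}\log|\Phi(it)|^2$ is concave in $t^2$. At $t^2=r^2$ its derivative is $O(1/N)$, and nearby it is uniformly strictly concave. Therefore
$$|\Phi(it)|\le C|\Phi(ir)|\,e^{-c_1N(|t|-r)^2}\qquad(t\in\mathbb R).$$
With new constants this bound survives a complex shift of size $O(N^{-1/2})$ in the argument. Near $t=\pm r$ this follows from (3.7). Elsewhere the shift costs a factor $e^{o(N)(1+|t|)}$. For small $|t|$, first raise the imaginary part of the argument to a small constant, which increases the modulus of the determinant. Hence
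$$|\det\Phi(\hat z+iQ)|\le C|\Phi(ir)|^{2m}\exp\Big[-c_1N\sum_a(|t_a|-r)^2\Big].\tag{3.8}$$
This bound justifies both uses of Laplace's method below.

*Weak non-Hermiticity.* Here $|e^{-NS}|\le Ce^{C\|Q\|}$. The measure in (3.6), with its constant, is $(N/2\pi)^{2m^2}\tau^{-m^2}dQ$. By (3.8) the integral concentrates near the orbits on which $Q$ has $m+l$ eigenvalues $r$ and $m-l$ eigenvalues $-r$. Such an orbit has codimension $2m^2+2l^2$, so only $l=0$ contributes to leading order.

That orbit has volume $(2r)^{2m^2}V_{2m}/V_m^2$. By (3.7), its normal directions give $|\Phi(ir)|^{2m}(\pi/N\kappa)^{m^2}$. On the orbit, with $\xi=\mathrm{diag}(\xi_a)$,
$$NS\to\tfrac{\alpha^2}4\mathrm{Tr}(Q_{11}^2+Q_{22}^2)+i\,\mathrm{Tr}(\xi Q_{11}+\bar\xi Q_{22}).$$
The blocks $Q_{11}$ and $-Q_{22}$ have the same eigenvalues $u_a\in[-r,r]$ and independent Haar eigenvectors. The $u_a$ have the Jacobi density proportional to $\Delta(u)^2$ [18]. By (3.5) and Andréief's identity, the orbit average of $e^{-NS}$ tends to
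$$\frac{\Pi_{2m}}{(2q)^{m^2}\Pi_m^2}\,\frac{\det[k_{ab}]}{|\Delta(\xi)|^2},\qquad k_{ab}=\int_{-q}^qe^{-\alpha^2u^2/2+iu(\xi_a-\bar\xi_b)}du .$$
Multiplying the factors gives
$$Z_D\sim e^{Nm\tau b^2-Nb\mathrm{Tr}\hat z}\,|\Phi(ir)|^{2m}\Big(\frac{Nq}\kappa\Big)^{m^2}\frac{\det[k_{ab}]}{|\Delta(\xi)|^2}.$$
Since $Nc\sim N^2/\alpha^2$, this is (3.4).

*Strong non-Hermiticity.* Now $|e^{-NS}|\le Ce^{-c_2N\mathrm{Tr}(A^2+A'^2)}$. With (3.8), this confines the integral to a neighborhood of $A=A'=0$, $B\in rU(m)$, of width $N^{-1/2}$. Write $B=(r+T)U$ with $T$ Hermitian, so that $dB\sim q^{m^2}V_m\,dT\,dU$. With $z=\mathrm{diag}(z_a)$ put
$$z_\pm=(z\pm U\bar zU^\dagger)/\sqrt2,\qquad A_\pm=(A\pm UA'U^\dagger)/\sqrt2 .$$
Conjugate $\hat z+iQ$ by $\mathrm{diag}(1,U)$ and separate the two eigenvalue clusters. Up to terms $O(1/N)$, the matrix is similar to the direct sum of the blocks $\pm i(r+T)+(z_++i\sqrt\tau A_+)/\sqrt2$. So (3.7) gives
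$$\det\Phi(\hat z+iQ)\sim|\Phi(ir)|^{2m}\exp N\kappa\,\mathrm{Tr}\big[(z_++i\sqrt\tau A_+)^2-2T^2\big].$$

The integral over $T$ gives $(\pi/2\kappa N)^{m^2/2}$. The integrals over $A_\pm$, including $e^{-NS}$ and the factor $(N/2\pi)^{m^2}$, give
$$(c/\kappa)^{m^2/2}\exp\Big[-\frac{N\,\mathrm{Tr}\,z_-^2}{2(1-\tau)}-\frac{N\gamma\,\mathrm{Tr}\,z_+^2}{2(1-\gamma\tau)}\Big].$$
With $z_a=x_a+iy_a$, this exponent equals
$$N\sum_a\Big(\frac{y_a^2}{1-\tau}-\frac{\gamma x_a^2}{1-\gamma\tau}-c|z_a|^2\Big)+Nc\,\mathrm{Tr}\,zU\bar zU^\dagger .$$
Integrate over $U$ by (3.5). The constants combine to $(q/\kappa)^{m^2}(2\pi Nc)^{m/2}$, which is (3.4). ∎

### 3.2 The integral over the eigenvector

**Lemma 3.** Let $D$ be admissible, let (3.3) hold exactly, and put $\Gamma_v=v^\dagger(D-\omega)^{-1}v$. In both limits, for $z=\ell\xi$ and each fixed integer $j\ge0$,
$$\int dv\,\mathcal W_z(v)\,|\Gamma_v|^{2j}\sim(\kappa/q)^{2j-1}\,\mathcal E_D(z)^{-1}.$$

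*Proof.* A Gaussian linearization gives, with $u=x+\sqrt\tau\,t$,
$$\mathcal W_z(v)=\frac{\sqrt N\,e^{-Ny^2/(1-\tau)}}{\pi^{3/2}\sqrt{1-\tau}}\int_{\mathbb R}dt\,e^{-Nt^2}\,\frac{N^M}{(M-1)!}e^{-Nv^\dagger(D-u)^2v}.\tag{3.9}$$
For $s>0$ let $g$ be a complex Gaussian vector with covariance $N^{-1}((D-u)^2+s)^{-1}$, and let $f$ be the density of $\|g\|^2$. In polar coordinates,
$$\frac{N^M}{(M-1)!}e^{-Nv^\dagger(D-u)^2v}dv=\frac{e^{Ns}f(1)}{\det((D-u)^2+s)}\;P\big(g\in dv\ \big|\ \|g\|=1\big).\tag{3.10}$$
Let
$$h(u)=\sup_{s>0}\big[-s+N^{-1}\log\det((D-u)^2+s)\big].$$
The supremum may be restricted to $s\le1$. Since $\|g\|^2$ is a sum of independent exponential variables, $f(1)\le N(\min_i(d_i-u)^2+s)$. So for every $u$, the measure (3.10) has mass at most $CN(1+u^2)e^{-Nh(u)}$.

For $u$ near $0$ choose the maximizing $s$. It is close to $q^2$ and gives $E\|g\|^2=1$. The exponential variables have means $O(1/N)$, and a positive fraction of them have means of exactly this order. Thus the characteristic function of $\sqrt N(\|g\|^2-1)$ at $k$ is bounded by $(1+c_1k^2/N)^{-c_1N}$. Fourier inversion gives $f(1)=O(\sqrt N)$. It also gives $f(1)\sim q\sqrt{N/2\pi\kappa}$ when $u\to0$.

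Split the coordinates of $g$ into two sets, each containing a positive fraction of those variables. The same estimate shows that the conditional law of either set has a bounded density with respect to its unconditional law. By Chebyshev's inequality, as $N\to\infty$ and $u\to0$,
$$\Gamma_v\to\int\frac{\varrho(dx)}{(x-iq)(x^2+q^2)}=\frac{i\kappa}q$$
in conditional probability. Moreover $|\Gamma_v|\le1/r$ always.

It remains to integrate over $t$. We have
$$h(u)+u^2=\frac2N\log\sup_{\mathrm{Re}\,\lambda=u}\big|e^{N\lambda^2/2}\det(D-\lambda)\big|,$$
which is convex by Hadamard's three lines theorem. Hence $t^2+h(x+\sqrt\tau t)$ is convex in $t$.

From (3.3), $h(\tau b)=-r^2+\frac2N\log|\det(D-\omega)|$ and $h'(\tau b)=-2b$. Also $h''(u)\to-2\gamma$ as $N\to\infty$ and $u\to0$, because the mixed derivative in $u$ and $s$ vanishes in the limit by the symmetry of $\varrho$. With $t=\sqrt\tau b+t'$ and $t'\to0$,
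$$t^2+h(u)=\tau b^2+h(\tau b)-2bx+t'^2-(\gamma+o(1))(x+\sqrt\tau t')^2 .$$
Since $1-\gamma\tau$ stays positive, convexity makes the region outside any fixed neighborhood of $t'=0$ exponentially negligible. The remaining Gaussian integral equals
$$\sqrt{\frac{\pi}{N(1-\gamma\tau)}}\;e^{N\gamma x^2/(1-\gamma\tau)} .$$
Collecting the factors in (3.9) and (3.10) proves the lemma. ∎

### 3.3 Universality

We claim that for every admissible $D$ and all $k,n$, locally uniformly,
$$\ell^{2k}R_k^D(\ell\xi;\ell\zeta)\to\rho_k(\xi;\zeta).\tag{3.11}$$
By interlacing, the solution $(b,r)$ of (3.3) for $D$ solves the same equation for $D_v$ up to $O(1/N)$. Cramer's rule gives $\det(D_v-\omega)=\Gamma_v\det(D-\omega)$, so $\mathcal E_{D_v}=|\Gamma_v|^2\mathcal E_D$. By Lemma 2, uniformly in $v$,
$$\ell^2\prod_f|z_1-w_f|^2\,\frac{Z_{D_v}(w,z_1)}{Z_D(w)}=(1+o(1))\Big(\frac q\kappa\Big)^{2n+1}|\Gamma_v|^{2n+2}\,\mathcal E_D(z_1)\,\rho_1(\xi_1;\zeta).$$
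Insert this in (2.3) and use Lemma 3 with $j=n+1$. All prefactors cancel. Since
$$\rho_1(\xi_1;\zeta)\,\rho_{k-1}(\xi_2,\dots,\xi_k;\zeta,\xi_1)=\rho_k(\xi;\zeta),$$
induction on $k$ proves (3.11).

Now let $D$ be random, and suppose that $\phi_n$ has a unique maximizer $q^2>0$. Let $\varrho$ be the law of $d$ reweighted by $(d^2+q^2)^n$. The equation $\phi_n'(q^2)=0$ is the first condition in (3.2). We show that, for bounded continuous $\psi$ and $\eta>0$,
$$\mathbb P_n\Big(\Big|\frac1N\sum_j\psi(d_j)-\int\psi\,d\varrho\Big|>\eta\Big)\le Ce^{-c_1N}.\tag{3.12}$$
For $n=0$ this is Hoeffding's inequality. For $n\ge1$ and real $\lambda$, (2.1) gives
$$\big\langle e^{\lambda\sum_j\psi(d_j)}Z_D(w)\big\rangle=E\,\big\langle e^{\lambda\psi(d)}\det(d-\hat w-iQ)\big\rangle^N,\qquad\hat w=\mathrm{diag}(w,\bar w).$$
For any fixed $\eta'>0$ and large $N$, Hölder's inequality bounds the modulus of the inner average by
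$$\prod_{a=1}^{2n}(1+\eta')^{1/2}\big\langle e^{\lambda\psi}(d^2+t_a^2+\eta')^n\big\rangle^{1/2n}.$$
The Gaussian weight is at most $e^{-(N-1)\sum_at_a^2/2}$ times a fixed Gaussian in $A,A',B$, and its normalization is polynomial in $N$. Letting $\eta'\to0$, we obtain
$$\limsup\frac1N\log\big\langle e^{\lambda\sum_j\psi(d_j)}Z_D(w)\big\rangle\le L(\lambda):=\max_{s\ge0}\big[-ns+\log\langle e^{\lambda\psi}(d^2+s)^n\rangle\big].$$

For a matching lower bound at $\lambda=0$, sample the $d_j$ independently from $\varrho$. Almost surely $D$ is admissible, and Lemma 2 gives $Z_D(w)=e^{o(N)}e^{-Nnq^2}\prod_j(d_j^2+q^2)^n$. Changing the measure back yields $\langle Z_D(w)\rangle\ge e^{NL(0)-o(N)}$.

Because the maximizer is unique, $L$ is differentiable at $0$, with $L'(0)=\int\psi\,d\varrho$. Chernoff's bound now gives (3.12).

Apply (3.12) to a countable convergence-determining family of functions $\psi$. Outside events whose probability decays faster than any power of $N$, the empirical measure of $D$ then lies in neighborhoods shrinking to $\varrho$. There (3.11) holds uniformly. The exceptional events contribute at most $CN^k$ times their probability to a bounded $k$-point statistic. We have proved our first main result.

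**Theorem 1.** Let $n\ge0$ and $\sigma<\sigma_n$. Suppose that $\phi_n$ has a unique maximizer $q^2$, which holds for all but countably many $\sigma$, and always if $n\le1$. Put
$$\kappa=q^2\,\frac{\langle(d^2+q^2)^{n-2}\rangle}{\langle(d^2+q^2)^n\rangle}.$$
Then, in the weak and in the strong limit, the eigenvalues $z_j$ of $J$ satisfy
$$\mathbb E_n\sum_{j_1,\dots,j_k\ \mathrm{distinct}}F(z_{j_1}/\ell,\dots,z_{j_k}/\ell)\ \to\ \int_{\mathbb C^k}F(\xi)\,\rho_k(\xi;\zeta)\,d^{2k}\xi$$
for every $k$ and every continuous compactly supported $F$, with $\rho_k$ given by (3.1).

## 4 Microscopic limit II: above the critical number of flavors

Now let $n\ge1$ and $\sigma>\sigma_n$, and take either limit. Put
$$\beta=\sigma_n^2/\sigma^2<1,\qquad\epsilon=N^{-1/(2n+1)},$$
so that $\ell\le N^{-1/2}\ll\epsilon$. Define
$$\langle F\rangle_*=\frac{\langle d^{2n}F\rangle}{\langle d^{2n}\rangle},\qquad\theta=\langle d^{-2}\rangle_*,\qquad p_*=\frac{p(0)}{\sigma\langle d^{2n}\rangle}.$$
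By (2.5), $\theta\le\beta$.

We shall pair the small eigenvalues of $J$ with the small entries of $D$. Let
$$\Sigma(\omega)=\sum_{l=0}^{2n-1}\langle d^{-l-1}\rangle_*\,\omega^l=\theta\omega+O(\omega^3),\qquad z(\omega)=w_1+\omega-\tau\Sigma(\omega),$$
$$Y(\omega)=e^{Nw_1\Sigma(\omega)-N\tau\Sigma(\omega)^2/2}\;\frac{\det(J-z(\omega))}{\det(J-w_1)}\prod_{j=1}^N\frac{d_j}{d_j-\omega}.$$
In the first two moments of $Y$, the determinant in the denominator cancels against the quark weight. These moments can therefore be computed from (2.1).

**Lemma 4.** Let $\varphi:\mathbb R\to[0,1]$ be measurable and equal to $1$ outside a bounded set. Put $\Lambda=p_*\int(1-\varphi(x))\,x^{2n}dx$. For $a,a'\in\{0,1\}$,
$$\mathbb E_n\Big[Y(\omega)^a\,\overline{Y(\omega)}^{\,a'}\prod_j\varphi(d_j/\epsilon)\Big]\to e^{-\Lambda},$$
uniformly for $\omega/\epsilon$ in compact subsets of $\mathbb C\setminus\operatorname{supp}\varphi$.

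*Proof.* Let $\hat\omega$ be the diagonal $2n\times2n$ matrix with $a\omega$ in position $1$, $a'\bar\omega$ in position $n+1$, and zeros elsewhere. Put $\hat\Sigma=\Sigma(\hat\omega)=O(\epsilon)$. Use (2.1) with $\hat z=\hat w+\hat\omega-\tau\hat\Sigma$, and then (2.2) with $\hat b=\hat\Sigma$. The expectation becomes $I(\varphi,\hat\omega)/I(1,0)$, where
$$I(\varphi,\hat\omega)=E\,\mathcal F(\hat w+iQ)^N,\qquad\mathcal F(X)=e^{\mathrm{Tr}\,\hat\Sigma X}\Big\langle\varphi(d/\epsilon)\det\big(1-(d-\hat\omega)^{-1}X\big)\Big\rangle_* .$$

The last average is a polynomial in $X$, and we examine its coefficients. Wherever $\varphi(d/\epsilon)\neq0$ we have $|d-\omega|\ge c_1\max(\epsilon,|d|)$. By dominated convergence, all coefficients tend to those of
$$\mathcal F_0(X)=\langle\det(1-X/d)\rangle_*=1+\tfrac\theta2\big[(\mathrm{Tr}X)^2-\mathrm{Tr}X^2\big]+O(\|X\|^4).$$
The constant coefficient is $1-(\Lambda+o(1))/N$. For the linear ones use
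$$\frac1{d-\omega}=\sum_{l=0}^{2n-1}\frac{\omega^l}{d^{l+1}}+\frac{\omega^{2n}}{d^{2n}(d-\omega)} .$$
This gives $\langle\varphi(d/\epsilon)(d-\hat\omega)^{-1}\rangle_*=\hat\Sigma+O(\epsilon^{2n}\log N)$. The error is $o(N^{-1/2})$ because $n\ge1$. So the exponential factor in $\mathcal F$ cancels the linear term, and on bounded sets
$$\mathcal F(X)=\mathcal F_0(X)-\Lambda/N+o\big(N^{-1}+\|X\|^2\big).\tag{4.1}$$

Hölder's inequality and the definition (2.4) of $\sigma_n$ give the global bound
$$|\mathcal F_0(iQ)|\le\prod_{i=1}^{2n}\Big(\frac{\langle(d^2+t_i^2)^n\rangle}{\langle d^{2n}\rangle}\Big)^{1/2n}\le e^{\beta\,\mathrm{Tr}\,Q^2/2}.$$
Fix $\beta'\in(\beta,1)$. For large $N$ and all $Q$ we then have
$$|\mathcal F(\hat w+iQ)|\le\exp\big(\beta'\,\mathrm{Tr}\,Q^2/2+C/N\big).\tag{4.2}$$
For $\|Q\|\le1$ this follows from (4.1), since $\hat w=O(N^{-1/2})$ and $\mathcal F_0$ has no linear term. For $\|Q\|\ge1$ it follows from
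$$|\mathcal F(\hat w+iQ)|\le e^{o(1)\|Q\|}\big(|\mathcal F_0(iQ)|+o(1)\|Q\|^{2n}\big).$$

Rescale $A,A',B$ by $\sqrt N$. Since $\mathrm{Tr}\,Q^2\le\mathrm{Tr}(A^2+A'^2+2BB^\dagger)$, the bound (4.2) permits dominated convergence. By (4.1), $I(\varphi,\hat\omega)\to e^{-\Lambda}I_0$, where
$$I_0=\lim_{N\to\infty}E\exp\tfrac{N\theta}2\big[(\mathrm{Tr}X)^2-\mathrm{Tr}X^2\big],\qquad X=\hat w+iQ .$$
This is a convergent Gaussian integral with real quadratic part, so $I_0\ne0$. It does not depend on $\varphi$ or $\hat\omega$, and the lemma follows. ∎

Take first $a=a'=0$, in which case $\omega$ plays no role. The lemma then says that under $\mathbb P_n$ the points $d_j/\epsilon$ converge to the Poisson process with intensity $p_*x^{2n}dx$.

Next let $\mathcal R\subset\mathbb C$ be a rectangle with sides parallel to the axes and no side on $\mathbb R$. Let $O\subset\mathbb R$ be a small open neighborhood of the at most two points of $\partial\mathcal R\cap\mathbb R$. Let $\mathcal G$ be the event that no $d_j/\epsilon$ lies in $O$. Taking $\varphi=1_{\mathbb R\setminus O}$ and combining the four choices of $a,a'$, we obtain
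$$\mathbb E_n\big[1_{\mathcal G}\,|Y(\omega)-1|^2\big]\to0,$$
uniformly for $\omega/\epsilon$ in a neighborhood of $\partial\mathcal R$.

On $\mathcal G$ the function $Y$ is holomorphic in that region. The mean value inequality shows that $1_{\mathcal G}\sup_{\epsilon\partial\mathcal R}|Y-1|\to0$ in probability. Also $\lim_N\mathbb P_n(\mathcal G)$ tends to one as $O$ shrinks. By the argument principle, with probability tending to one, $\det(J-z(\omega))$ has exactly as many zeros in $\epsilon\mathcal R$ as there are entries $d_j$ in $\epsilon\mathcal R$.

Finally, $z(\epsilon u)/\epsilon\to(1-\tau\theta)u$ locally uniformly, where $\tau$ stands for its limit. This map is therefore injective on any compact set for large $N$. Applying the count to finitely many rectangles at a time gives our second main result.

**Theorem 2.** Let $n\ge1$ and $\sigma>\sigma_n$. In the weak and in the strong limit, the point process $\{N^{1/(2n+1)}z_j\}$ in $\mathbb C$ converges in law under $\mathbb P_n$, in the vague topology, to the Poisson process on the real axis with intensity
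$$\frac{p_*\,x^{2n}\,dx}{(1-\tau\theta)^{2n+1}} .$$
Here $\tau=1$ in the weak limit. In particular, for every fixed $R$, the probability of finding an eigenvalue in $|z|\le R\ell$ tends to zero.

The last statement excludes (3.1) for every choice of its parameters. Indeed, convergence of the one- and two-point functions to (3.1) would keep that probability bounded below, by the second moment inequality.

### 4.1 Discussion of the critical number

Lemma 1 and the two theorems combine as follows. "Universal" means that the conclusion of Theorem 1 holds for some $q,\kappa>0$.

**Corollary 3.** In both microscopic limits:

1. The quenched correlations are universal for every $\sigma$.
2. Let $n_0\ge0$. For all but countably many $\sigma$ in the nonempty interval $(\sigma_{n_0+1},\sigma_{n_0})$, the correlations are universal for $N_f\le n_0$, and Theorem 2 applies for every $N_f>n_0$.
3. For all but countably many $\sigma$, the correlations are universal for every $N_f$ if and only if $|d|\le1$ almost surely.

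As an example let $\delta$ be standard normal. Then $J$ is a centered Gaussian matrix that differs from the one in [2] only in the variance of the real parts of its diagonal entries. From (2.5),
$$\sigma_1=1,\qquad\frac1{2n-1}\le\sigma_n^2\le\frac e{2n}.$$
Every $\sigma>0$ thus has a finite critical number of flavors, of order $\sigma^{-2}$ for small $\sigma$. With one pair of flavors and $\sigma<1$, the weak limit is that of [2] with $\pi\nu(0)=\sqrt{1-\sigma^2}$. For $\sigma>1$, a single pair already empties the microscopic window.

Even in the universal phase the parameter is not inherited from the quenched theory. The Cauchy–Schwarz inequality used in Lemma 1 gives $\phi_{n+1}'<\phi_n'$ on $(0,\infty)$ for all $n\ge0$. Hence the maximizer $q^2$ decreases strictly with the number of flavors.

## 5 Conclusions

For the diagonal perturbations of section 2, the massive correlation functions of [2] extend beyond Coulomb gas ensembles, up to a sharp threshold. Past it the quarks expel the eigenvalues from the microscopic window, and the nearest ones become uncorrelated. The threshold depends on the number of flavors, and the quenched correlations give no sign of it. An argument for universality with dynamical quarks must therefore use more than the microscopic correlations at smaller flavor numbers.

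We have not treated $\sigma=\sigma_n$, which for given $\sigma$ concerns at most one $n$. Nor have we treated the countably many $\sigma$ at which $\phi_n$ might have several positive maximizers. Where $q$ vanishes continuously at the threshold, as it does for $n=1$, we expect a further scaling limit between (3.1) and the Poisson process. Complex diagonal entries and the chiral ensembles also remain open.

## References

[1] T. Appelquist and D. Nash, Phys. Rev. Lett. **64** (1990) 721.

[2] G. Akemann, *Microscopic correlations of non-Hermitian Dirac operators in three-dimensional QCD*, hep-th/0106053.

[3] G. Akemann and E. Kanzieper, Phys. Rev. Lett. **85** (2000) 1174.

[4] Y.V. Fyodorov, B.A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. **79** (1997) 557.

[5] J. Ginibre, J. Math. Phys. **6** (1965) 440.

[6] G. Akemann, Phys. Lett. **B547** (2002) 100.

[7] G. Akemann, Y.V. Fyodorov and G. Vernizzi, hep-th/0404063.

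[8] G. Akemann, M. Cikovic and M. Venker, arXiv:1610.06517.

[9] M. Osman, arXiv:2310.15001.

[10] A. Maltsev and M. Osman, arXiv:2310.11429.

[11] L. Zhang, arXiv:2403.16120.

[12] N. Rosenzweig and C.E. Porter, Phys. Rev. **120** (1960) 1698; for a non-Hermitian version, G. De Tomasi and I.M. Khaymovich, arXiv:2204.00669.

[13] T. Wettig, A. Schäfer and H.A. Weidenmüller, hep-ph/9510258.

[14] T. Claeys, A.B.J. Kuijlaars, K. Liechty and D. Wang, Commun. Math. Phys. **362** (2018) 1.

[15] J.O. Lee and K. Schnelli, Probab. Theory Relat. Fields **164** (2016) 165.

[16] D.-Z. Liu and L. Zhang, arXiv:2204.13171; P.J. Forrester, arXiv:2501.07144.

[17] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7** (1994) 247; Y.V. Fyodorov and B.A. Khoruzhenko, math-ph/0602032.

[18] P.J. Forrester, *Log-Gases and Random Matrices*, Princeton University Press, 2010.
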